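# Single-Exponential Algorithms for Constant Approximation k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns k-means clustering of $n$ points in $d$ dimensions. Song and Rajasekaran obtained a $(5+2\epsilon)$-approximation in time $O((k/\epsilon)^k nd)$ when no optimal cluster is small. Approximation schemes with no such assumption are known, but their run times also contain a factor $k^{\Omega(k)}$. We give two randomized algorithms that replace this factor by $2^{O(k)}$ and make no assumption on the input. The first runs in time $(1/\epsilon)^{O(k)}nd$ and has ratio $2+\epsilon$. Its centers are input points, and for such centers the constant 2 is optimal. The second, our main result, has ratio $1+1/e+\epsilon\approx1.368+\epsilon$ and runs in time $\tilde O(ndk)+2^{O(k)}d$ for every fixed $\epsilon$. To our knowledge, the best earlier ratio within this time was $11/3+\epsilon$.

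**Keywords:** k-means, clustering, approximation, single-exponential time

## 1 Introduction

The input to the k-means problem is a set $P\subset\mathbb R^d$ of $n$ points and an integer $k$. For $X\subseteq P$ and a set $K$ of centers, write

$$\triangle^X(K)=\sum_{x\in X}\|x-K(x)\|^2,$$

where $K(x)$ is the center closest to $x$. The task is to minimize $\triangle(K)=\triangle^P(K)$ over sets of at most $k$ centers. We call the minimum $OPT$.

Song and Rajasekaran [1, Theorem 1] draw a uniform sample and try each of its $k$-subsets. When every optimal cluster has $\Omega(n/k)$ points, they obtain ratio $5+2\epsilon$ in time $O((k/\epsilon)^knd)$. They also show that local search over the input points gives a ratio approaching 50 in polynomial time.

For time polynomial in $n$, $k$ and $d$, the milestones include the ratios $9+\epsilon$ of Kanungo et al. [2], $6.357$ of Ahmadian et al. [3], and $3+\ln2+\epsilon$ of Anand et al. [4]. Byrka et al. [5] recently reached $11/3+\epsilon$. Under the Johnson Coverage Hypothesis, every constant ratio below $1+1/e$ is NP-hard to achieve [6].

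Kumar et al. [7] gave a $(1+\epsilon)$-approximation in time $2^{(k/\epsilon)^{O(1)}}nd$. The exponential factor was later reduced to $2^{\tilde O(k/\epsilon)}$ [8, 9], and nearly matching conditional lower bounds are known [10, 11]. These schemes rely on the observation of Inaba et al. [12] that a few random points of a cluster locate its centroid. They must guess which sample points belong together, which takes $k^{\Omega(k)}$ guesses even for constant $\epsilon$. Dynamic programming over the subsets of a coreset does not give $2^{O(k)}$ either, because the coreset size [13] has logarithmic factors in $k$.

Less is known in time $2^{O(k)}$. Aggarwal et al. [14] sample $O(k)$ points that contain a constant-factor solution, but the constant is large. For the related metric k-median problem, Cohen-Addad et al. [15] obtain ratio $1+2/e+\epsilon$ in time $k^{O(k)}n^{O(1)}$. A recent manuscript [16] announces a single-exponential recovery procedure with that ratio.

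We present two algorithms that are single-exponential in $k$. The first keeps the form of [1, Theorem 1], lowers its ratio to $2+\epsilon$, and drops its assumption. The second has ratio $1+1/e+\epsilon$. Both run in polynomial time for $k=O(\log n)$, whereas the schemes above do so only for $k=O(\log n/\log\log n)$. We do not improve the polynomial-time ratio for unrestricted $k$.

## 2 An Algorithm Single-Exponential on k with Input Points as Centers

One random point of a cluster is a center of expected ratio 2. This follows from the identity

$$\sum_{x\in X}\|x-c\|^2=\sum_{x\in X}\|x-\mu_X\|^2+|X|\,\|\mu_X-c\|^2,\tag{1}$$

where $\mu_X$ is the centroid of $X$. We build a pool of $O(k)$ points that contains random points of almost every cluster that needs them. The construction combines sensitivity sampling [17] with the radii of Mettu and Plaxton [18]. Extracting uniform samples from a biased sample is an idea used in [9].

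In the lemmas, points of $P$ may carry positive weights. For $X\subseteq P$, $|X|$ is then the total weight, and sums and random choices over $X$ are weighted. We assume $0<\epsilon\le1/10$. The notation $O(\cdot)$ hides absolute constants, and $O_\epsilon(\cdot)$ hides constants that depend only on $\epsilon$.

Lattanzi and Sohler [19] find $k$ input points of expected cost $O(OPT)$ in time $nd\,k^{O(1)}$. So, with probability $0.9$, we have a set $A$ of at most $k$ centers with

$$OPT\le\triangle(A)=O(OPT).$$

Assume this holds. If $\triangle(A)=0$ we output $A$. Otherwise drop the centers that serve no point, and put $\lambda=\epsilon^4\triangle(A)/k$. For $a\in A$, define $t_a>0$ by

$$\sum_{x:A(x)=a}\max(t_a^2-\|x-a\|^2,\,0)=\lambda .$$

For a point $x$ with $A(x)=a$, put $\rho(x)=\max(\|x-a\|,t_a)$ and $\omega(x)=\rho(x)^2/\lambda$. Then

$$W:=\sum_{x\in P}\omega(x)=\frac{\triangle(A)}{\lambda}+|A|\le\frac{2k}{\epsilon^4}.$$

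Call $X\subseteq P$ *regular* if $|X|\,\omega(x)\ge1$ for all $x\in X$.

**Lemma 1.** *There is a partition of $P$ into at most $k$ clusters $P_i$, with sizes $n_i$, centroids $\mu_i$ and costs $\sigma_i=\triangle^{P_i}(\mu_i)$, such that $\sum_i\sigma_i\le2\,OPT$ and*

$$\sum_{P_i\text{ regular}}\sigma_i+\sum_{P_i\text{ not regular}}\min_{a\in A}\triangle^{P_i}(a)\le(1+O(\epsilon))\,OPT.$$

*Proof.* Let $K^*=\{o_i\}$ be optimal. For a point $x$, let $a=A(x)$ and $D=\|a-K^*(a)\|$. Assign $x$ to $K^*(a)$ if $\rho(x)\le\epsilon D$, and to $K^*(x)$ otherwise. Let $P_i$ consist of the points assigned to $o_i$. Each distance grows by a factor of at most $(1+\epsilon)/(1-\epsilon)$, which gives the first claim.

Suppose $x\in P_i$ was assigned by the first rule. Every $x'$ with $A(x')=a$ and $\|x'-a\|<t_a$ has $\rho(x')\le\rho(x)$, so it also lies in $P_i$. These points have total weight at least $\lambda/t_a^2\ge1/\omega(x)$. Hence $n_i\omega(x)\ge1$.

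A cluster that is not regular therefore has a point $x$, assigned by the second rule, with $n_i\omega(x)<1$. For this point, $\|a-o_i\|\le2\rho(x)+D\le3\rho(x)/\epsilon$. Thus $n_i\|a-o_i\|^2\le9\lambda/\epsilon^2$, and

$$\triangle^{P_i}(a)\le(1+\epsilon)\triangle^{P_i}(o_i)+(1+1/\epsilon)\,9\lambda/\epsilon^2 .$$

The last terms add up to at most $18\epsilon\triangle(A)$. □

For $m\ge4/\epsilon$, an *$m$-pool* is a sequence $S$ of independent points drawn in proportion to $\omega$, whose length is Poisson with mean $mW$. Its entries count as distinct unweighted elements, even when they coincide in space. With probability at least $1-\epsilon/8$,

$$|S|\le16mk/\epsilon^5.\tag{2}$$

For the analysis only, mark each entry $x$ lying in a regular cluster $P_i$ independently with probability $1/(n_i\omega(x))$.

**Lemma 2.** *A regular cluster has at least $m/2$ marked entries with probability at least $1-\epsilon$. Given the positions in $S$ of the marked entries of each cluster, these entries are independent and uniform in their clusters. Moreover, every cluster satisfies*

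$$\min_{a\in A}\triangle^{P_i}(a)\le3\sigma_i+2\triangle^{P_i}(A).\tag{3}$$

*Proof.* The marking cancels the factor $\omega(x)$, which gives uniformity. The number of marked entries in $P_i$ is Poisson with mean $m$. By Chebyshev's inequality it is below $m/2$ with probability at most $4/m$. For (3), sum $\|\mu_i-A(\mu_i)\|^2\le2\|\mu_i-x\|^2+2\|x-A(x)\|^2$ over $x\in P_i$ and apply (1). □

This leads to Algorithm 1.

1) Compute $A$.

2) Repeat $O(1/\epsilon)$ times: draw an $m$-pool $S$ with $m=\lceil4/\epsilon\rceil$ and, if (2) holds, evaluate every nonempty subset of $A\cup S$ of size at most $k$.

3) Output the cheapest subset.

**Theorem 1.** *With probability at least $2/3$, Algorithm 1 returns at most $k$ input points of cost at most $(2+O(\epsilon))OPT$. Its run time is $(1/\epsilon)^{O(k)}nd$.*

*Proof.* Serve each cluster by its first marked entry if it has one, and by its best center in $A$ otherwise. By (1) and Lemmas 1 and 2, the expected cost is at most $(2+O(\epsilon))OPT$. By Markov's inequality, the cost is at most $1+\epsilon$ times this bound with probability at least $\epsilon/2$. So a repetition succeeds with probability at least $3\epsilon/8$. A set of $O(k/\epsilon^6)$ elements has $(1/\epsilon)^{O(k)}$ subsets of size at most $k$, which gives the run time. □

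The constant 2 cannot be lowered for input points as centers, as $k$ widely separated pairs of points show.

## 3 An Algorithm Single-Exponential on k with Ratio 1 + 1/e

We now keep $L$ samples per cluster, without guessing how they are grouped. Consider the $M$ samples nearest to a point $x$, where $M$ is a large constant.

- If one of them belongs to the cluster of $x$, then $x$ can follow that sample to its center. The total cost of the followers can be estimated by guessing $O_\epsilon(k)$ bits.
- Otherwise $x$ has $M$ samples at least as close as those of its own cluster. Opening a small random fraction of the samples gives it a backup center. We arrange that $x$ needs the backup with probability about $1/e$.

The groups are chosen by a linear program and rounded by a random hypergraph matching. As in [15], one guessed leader per cluster guarantees a nearby center.

The constants are

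$$L=\lceil1/\epsilon\rceil,\quad H=150L^2,\quad \eta=\frac1{HL^2},\quad L'=\eta^{-2},\quad m=2(L+L'),$$

$$\beta=\epsilon/H,\quad M=\lceil(L/\beta)\ln(1/\beta)\rceil,\quad J=HL^4,\quad T=\lceil2/\delta\rceil .$$

Here $0<\delta\le\beta/M$ is given by Lemma 6 below for $L$, $M$ and $\beta$.

**Guesses.** Fix an $m$-pool $S$. For $Q\subseteq S$, let $N(x)$ be the $M$ elements of $Q$ nearest to $x$, with ties broken by position in $S$. Let $B(x)$ be the largest squared distance from $x$ to an element of $N(x)$. If $|Q|<M$, put $N(x)=Q$ and $B(x)=\infty$. A *guess* consists of:

- sets $A_0\subseteq A$ and $Q\subseteq S$, not both empty, and at most $k-|A_0|$ *leaders* in $Q$;
- a *label* $(\nu_q,\theta_q)$ for each $q\in Q$, where $\nu_q$ is an integer power of $1+\eta$, $\theta_q$ is a positive integer multiple of $\triangle(A)/k$, and
$$\nu_q\omega(q)\ge1,\qquad\sum_q\nu_q\omega(q)\le32Lk/\epsilon^5,\qquad\sum_q\theta_q\le3L\triangle(A);\tag{4}$$
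- for each entry $x$ of $S$, either no parent or one *parent* in $N(x)$.

The label estimates the size and the cost of the cluster of $q$. Define

$$r_q^2=\frac{16L^2\theta_q}{\nu_q},\qquad g_q(c)=\frac{\nu_q}{L'}\sum_{x\in S\text{ with parent }q}\big(\|x-c\|^2-\|x-q\|^2\big),$$

$$F(x)=\min\Big(\min_{a\in A_0}\|x-a\|^2,\ \min_{q\in Q}\big(2\|x-q\|^2+8r_q^2\big)\Big).$$

A *group* is a set $G$ of $L$ elements of $Q$ with a common label, exactly one leader, and diameter at most their common value $r_q$. We write $\theta_G$ for their common value $\theta_q$.

We also require a map $\pi$ that sends each $q\in Q$ to a leader with the same label within distance $r_q$, so that every leader receives exactly $L$ elements. Bipartite matching finds such a map if one exists.

**The linear program.** All variables are nonnegative. The variable $y_G$ selects the group $G$. A point $x$ may pay $F(x)$ (variable $z_x$), follow some $q\in N(x)$ (variable $w_{xq}$), or use a group $G$ disjoint from $N(x)$ (variable $v_{xG}$). The variable $s_q$ absorbs the error of $g_q$. We minimize

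$$\sum_{x\in P}\Big[z_xF(x)+\sum_qw_{xq}\|x-q\|^2+\sum_Gv_{xG}\Big(\big(1-\tfrac1e\big)\|x-\mu_G\|^2+\tfrac1eB(x)\Big)\Big]+\sum_q\Big[s_q+\sum_{G\ni q}y_G\,g_q(\mu_G)\Big]$$

subject to

$$\sum_{G\ni q}y_G=1,\qquad z_x+\sum_qw_{xq}+\sum_Gv_{xG}=1,\qquad v_{xG}\le y_G,\tag{5}$$

$$\sum_{x\in P}w_{xq}\big(\|x-\mu_G\|^2-\|x-q\|^2\big)\le g_q(\mu_G)+s_q\qquad(q\in G),\tag{6}$$

$$\sum_{x\in P}w_{xq}F(x)\le H\theta_q,\qquad\sum_{x\in P}v_{xG}F(x)\le H\theta_Gy_G.\tag{7}$$

Algorithm 2 computes $A$, repeats the following steps $O(1/\epsilon^2)$ times, and outputs the cheapest solution found. A branch is abandoned if $\pi$ does not exist or the program becomes infeasible.

1) Draw an $m$-pool. If (2) holds, branch over all guesses.

2) Run $J$ *phases* of $T$ rounds each. In a round, solve the program. Call a pair $\{q,q'\}$ *heavy* if $\sum_{G\ni q,q'}y_G>1/T$. Branch over all ways to declare each heavy pair *together* or *apart*. Delete for all later rounds every group that splits a together pair or contains an apart pair.

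3) The *blocks* at any moment are the connected components of the together pairs on $Q$. An element is *spoiled* in a phase if its block grows during that phase. Choose the phase with the least total $\theta_q$ of spoiled elements, and average its $T$ solutions. A group is *lost* if it contains an element spoiled in this phase.

4) Form a hypergraph whose vertices are the blocks at the start of that phase. Its edges are the groups of positive averaged weight $y_G$ that are not lost. Each of these is a union of blocks. Where needed, add a one-vertex dummy edge to bring the total weight at a vertex to 1. Draw a matching $\mathcal M$ as in Lemma 6.

5) Open $A_0$ and one center for each leader $\ell$. Independently with probability $\beta$, this center is a uniform element of $\pi^{-1}(\ell)$. Otherwise it is $\mu_G$ if $\ell$ lies in a group $G\in\mathcal M$, and $\ell$ itself if there is no such group.

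**Theorem 2.** *With probability at least $0.8$, Algorithm 2 returns at most $k$ centers of cost at most $(1+1/e+O(\epsilon))OPT$. Its run time is $2^{O_\epsilon(k)}(nd)^{O(1)}$. Consequently, for every fixed $\epsilon>0$, a $(1+1/e+\epsilon)$-approximation can be found with probability at least $2/3$ in time $\tilde O(ndk)+2^{O_\epsilon(k)}d$.*

The proof uses four lemmas. The first shows that some guess is good.

**Lemma 3.** *With probability at least $\epsilon/4$, the pool satisfies (2) and admits a guess for which:*

- *the map $\pi$ exists;*
- *$\sum_xF(x)=O(H\cdot OPT)$;*
- *the program has a solution with integral $y$ and value at most $(1+1/e+O(\epsilon))OPT$.*

*Proof.* Take the clusters of Lemma 1. If $P_i$ has at least $L+L'$ marked entries, let $Q_i$ be the first $L$ of them and $R_i$ the next $L'$. Call such a cluster *good* if $\|q-\mu_i\|^2\le L^2\sigma_i/n_i$ for all $q\in Q_i$. All other clusters are *bad*. By Lemma 2 and Markov's inequality, a regular cluster is bad with probability at most $2\epsilon$.

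*The guess.* Let $A_0$ contain a best center in $A$ for each bad cluster. Let $Q$ be the union of the $Q_i$ of the good clusters, with one leader in each. Label $Q_i$ with the least permitted power $\nu_i\ge n_i$ and the least permitted multiple $\theta_i\ge\sigma_i$.

Then $\sum_i\theta_i\le3\triangle(A)$, which gives the third condition in (4). Regularity gives the first. The sum in the second has expectation at most $2LW$, so that condition fails with probability at most $\epsilon/8$.

A point $x$ of a good cluster $P_i$ is *attached* to the first element of $N(x)\cap Q_i$. If this set is empty, $x$ is *free*. The parent of an attached entry of $R_i$ is the element it is attached to. No other entry has a parent.

Write $r_i$ for the common value of $r_q$ on $Q_i$. For $q\in Q_i$,

$$n_ir_i^2\le16L^2\theta_i,\qquad\|q-\mu_i\|^2\le L^2\sigma_i/n_i\le r_i^2/8.$$

So $Q_i$ is a group and $\pi$ exists. Also $F(x)\le4\|x-\mu_i\|^2+9r_i^2$ on $P_i$, which gives

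$$\sum_{x\in P_i}F(x)\le H\theta_i.\tag{8}$$

*The solution.* Set $y_{Q_i}=1$ for the good clusters. Set $z_x=1$ for points of bad clusters, $w_{xq}=1$ if $x$ is attached to $q$, and $v_{xQ_i}=1$ if $x\in P_i$ is free. Let

$$f_q(c)=\sum_{x\in P\text{ attached to }q}\big(\|x-c\|^2-\|x-q\|^2\big),\qquad s_q=\max_{\|c-q\|\le r_q}|f_q(c)-g_q(c)|.$$

All other variables are zero. Constraints (5) and (6) hold by construction, and (7) follows from (8).

Let $V_i=\frac1L\sum_{q\in Q_i}\|q-\mu_{Q_i}\|^2$. A free point $x\in P_i$ satisfies

$$B(x)\le\frac1L\sum_{q\in Q_i}\|x-q\|^2=\|x-\mu_{Q_i}\|^2+V_i .$$

Hence the value of the solution is at most

$$U=\sum_{\text{bad}}\triangle^{P_i}(A_0)+\sum_{\text{good}}\Big(\sigma_i+n_i\|\mu_{Q_i}-\mu_i\|^2+\frac{n_iV_i}{e}\Big)+2\sum_qs_q .$$

*Its expected value.* For $L$ independent uniform points of $P_i$, we have $\mathbb E[n_i\|\mu_{Q_i}-\mu_i\|^2]=\sigma_i/L$ and $\mathbb E[n_iV_i]\le\sigma_i$. These terms are nonnegative, so counting them only for good clusters cannot raise their expectations. By Lemma 1 and (3), the first two sums in $U$ have total expectation at most $(1+1/e+O(\epsilon))OPT$.

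To bound $s_q$, condition on the positions of the marked entries of each cluster and on all the $Q_i$. This fixes $Q$ and the attachment of every point of $P$. The entries of $R_i$ remain independent and uniform.

Fix $q\in Q_i$. For $x\in P_i$, let $\xi(x)=(r_i,\,x-q)\in\mathbb R^{d+1}$ if $x$ is attached to $q$, and $\xi(x)=0$ otherwise. Then $f_q(c)-g_q(c)$ is the inner product of

$$\sum_{x\in P_i}\xi(x)-\frac{\nu_i}{L'}\sum_{x\in R_i}\xi(x)\qquad\text{and}\qquad\Big(\frac{\|c-q\|^2}{r_i},\,-2(c-q)\Big).$$

The mean of $\|\xi\|^2$ over $P_i$ is at most $2r_i^2$. So the first vector has expected norm at most $\sqrt2\,r_in_i(1/\sqrt{L'}+\eta)$. The second has norm at most $\sqrt5\,r_i$ when $\|c-q\|\le r_i$. Therefore

$$\mathbb E\,s_q\le2\sqrt{10}\,\eta\,n_ir_i^2\le\theta_i/L^2,$$

and $\mathbb E\sum_qs_q\le3\epsilon\triangle(A)$.

Since $U\ge0$, we have $U\le(1+\epsilon)\mathbb EU$ with probability at least $\epsilon/2$. Subtracting the failure probabilities of (2) and (4) leaves $\epsilon/4$. Finally, (8) gives $\sum_xF(x)\le3H\triangle(A)+U$. □

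Fix such a guess. In step 2, follow the branch that declares a pair together exactly when it lies in one $Q_i$.

**Lemma 4.** *On this branch, the averaged solution satisfies (5)–(7) and has value at most $(1+1/e+O(\epsilon))OPT$. In the hypergraph of step 4, the edges containing any two given vertices have total weight at most $\delta$. Furthermore,*

$$\sum_{G\text{ lost}}\theta_Gy_G\le3L^2\triangle(A)/J.$$

*Proof.* No $Q_i$ is ever deleted, so the solution of Lemma 3 stays feasible. The first claim follows by linearity.

Take two unspoiled elements in different blocks. If they form a heavy pair in some round of the phase, they are declared apart, since otherwise both would be spoiled. Their joint weight is zero from then on. So they are heavy at most once, and their averaged joint weight is at most $2/T\le\delta$. Blocks of spoiled elements lie only in dummy edges. This proves the second claim.

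A block has at most $L$ elements, so each element is spoiled in fewer than $L$ phases. By (4), the chosen phase has $\sum_{q\text{ spoiled}}\theta_q\le3L^2\triangle(A)/J$. Every lost group contains a spoiled element $q$ with $\theta_q=\theta_G$, and $\sum_{G\ni q}y_G=1$. This proves the last claim. □

Call a hypergraph with positive edge weights $y_E$ *$(L,\delta)$-spread* if:

- its edges have between 1 and $L$ vertices;
- the edges at each vertex have total weight 1;
- the edges containing any two given vertices have total weight at most $\delta$.

Parallel edges are allowed. The next lemma is a form of the Frankl–Rödl–Pippenger theorem. See Kahn [20] for fractional matchings and Spencer [21] for the random greedy process. We prove the form that we use.

**Lemma 5.** *For all $L$, $j$ and $\gamma>0$ there is $\delta>0$ with the following property. In an $(L,\delta)$-spread hypergraph one can draw, in polynomial time, a matching $\mathcal M$ such that every set $\mathcal F$ of at most $j$ disjoint edges satisfies*

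$$(1-\gamma)\prod_{E\in\mathcal F}y_E\le\Pr[\mathcal F\subseteq\mathcal M]\le(1+\gamma)\prod_{E\in\mathcal F}y_E .$$

*Proof.* Choose $\tau$ with $(1-e^{-\tau})^j\ge1-\gamma/2$, and put $\Lambda=e^{L\tau}$. During $[0,\tau]$, each edge $E$ arrives according to an independent Poisson process of intensity $y_Ee^{(|E|-1)t}$. An arriving edge joins $\mathcal M$ if all its vertices are uncovered. Only the first arrival of an edge matters.

Let $X$ be a vertex set disjoint from the edges of $\mathcal F$. Let $a(\mathcal F,X,t)$ be the probability that, at time $t$, $\mathcal F\subseteq\mathcal M$ and all of $X$ is uncovered, divided by $\prod_{E\in\mathcal F}y_E$. Every edge of $\mathcal F$ must have arrived, so $0\le a\le(1+\Lambda\tau)^j$. Moreover,

$$\frac{d}{dt}a(\mathcal F,X,t)=\sum_{E\in\mathcal F}e^{(|E|-1)t}a(\mathcal F-E,X\cup E,t)-{\sum_E}'\,y_Ee^{(|E|-1)t}a(\mathcal F,X\cup E,t).$$

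The primed sum runs over the edges that meet $X$ and avoid the edges of $\mathcal F$.

Compare this with $a^*(\mathcal F,X,t)=(1-e^{-t})^{|\mathcal F|}e^{-|X|t}$, which equals $a$ at $t=0$. At each vertex of $X$, the edges that contain a second vertex of $X$ or meet $\mathcal F$ weigh at most $(|X|+jL)\delta$. When $a^*$ is substituted, every other edge at that vertex contributes exactly $y_Ea^*(\mathcal F,X,t)$ to the primed sum. So $a^*$ satisfies the same equation up to an error of at most $\Lambda|X|(|X|+jL)\delta$.

Take the supremum of $|a-a^*|$ over all $(L,\delta)$-spread hypergraphs, all $|\mathcal F|=i$, all $|X|\le s$, and all times up to $t$. Let $D_{i,s}(t)$ be its limit as $\delta$ decreases to 0. We show by induction on $i\le j$ that $D_{i,s}(\tau)=0$ for all $s$.

Suppose $D_{i,s}(t_0)=0$ for all $s$, as is true for $t_0=0$. Subtract the two equations, integrate from $t_0$, and let $\delta\to0$. The first sum is empty if $i=0$, and otherwise contributes nothing by induction. Bounded convergence gives

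$$D_{i,s}(t)\le s\Lambda\int_{t_0}^tD_{i,s+L}(t')\,dt' .$$

Iterating $h$ times,

$$D_{i,s}(t)\le(1+\Lambda\tau)^j\,\frac{s(s+L)\cdots(s+(h-1)L)}{h!}\,\big(\Lambda(t-t_0)\big)^h .$$

This tends to 0 as $h\to\infty$ if $t-t_0\le1/(2L\Lambda)$. Finitely many such steps reach $\tau$. Taking $X=\emptyset$ and $\delta$ small enough proves the lemma. □

The following consequence says that, from the viewpoint of one point, the matching looks like independent choices.

**Lemma 6.** *For all $L$, $M$ and $\beta>0$ there is $\delta>0$ such that, in an $(L,\delta)$-spread hypergraph, one can draw in polynomial time a matching $\mathcal M$ with the following property.*

*Let $N$ be any set of at most $M$ vertices. Let $p_E=y_E$ for the edges meeting $N$. For the other edges, let $p_E\in[0,y_E]$ be any numbers of sum at most 1. Form $\mathcal R$ by keeping each $E\in\mathcal M$ independently with probability $p_E/y_E$.*

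*Then each edge can be given an owner among its vertices, lying in $N$ if the edge meets $N$, so that $\mathcal R$ is within total variation distance $\beta$ of the following set $\mathcal R^*$. Each vertex independently picks at most one edge that it owns, picking $E$ with probability $p_E$.*

*Proof.* We use Lemma 5 with $j$ and $\gamma\le1$ chosen at the end. Note that $\sum_Ep_E\le M+1$. The *load* of a vertex is the sum of $p_E$ over its edges. Loads are at most 1, and equal 1 on $N$. Each edge is owned by one of its vertices of largest load, with preference for $N$.

Call two edges a *clash* if they intersect and have different owners. Let $b$ be the sum of $p_Ep_{E'}$ over all clashes. Call a vertex *large* if its load is at least $\delta^{1/3}$. There are at most $L(M+1)\delta^{-1/3}$ large vertices.

Clashes at vertices that are not large contribute at most $L(M+1)\delta^{1/3}$ to $b$. In a clash at a large vertex, one of the two edges has another large vertex as its owner. Edges with two large vertices weigh at most $L^2(M+1)^2\delta^{1/3}$ in total. Hence $b\le2L^2(M+1)^3\delta^{1/3}$.

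For a set $\mathcal F$ of at most $j$ edges, put $u(\mathcal F)=\Pr[\mathcal F\subseteq\mathcal R]$ and $u^*(\mathcal F)=\Pr[\mathcal F\subseteq\mathcal R^*]$. There are three cases.

- If two edges of $\mathcal F$ have the same owner, then $u=u^*=0$.
- If the edges are disjoint, then $u^*=\prod p_E$ and $|u-u^*|\le\gamma\prod p_E$.
- Otherwise $\mathcal F$ contains a clash, $u=0$, and $u^*=\prod p_E$.

It follows that

$$\sum_{|\mathcal F|\le j}|u-u^*|\le(\gamma+b)e^{M+1},\qquad\sum_{|\mathcal F|=j}(u+u^*)\le\frac{3(M+1)^j}{j!}.$$

By inclusion and exclusion,

$$\Pr[\mathcal R=\mathcal F]=\sum_{\mathcal F'\supseteq\mathcal F}(-1)^{|\mathcal F'|-|\mathcal F|}u(\mathcal F').$$

For $|\mathcal F|<j$, keep only the terms with $|\mathcal F'|<j$. By the Bonferroni inequalities, the error is at most the sum of $u(\mathcal F')$ over the supersets of size $j$. Also $\Pr[|\mathcal R|\ge j]\le\sum_{|\mathcal F'|=j}u(\mathcal F')$. The same statements hold for $\mathcal R^*$. Each $\mathcal F'$ involved has at most $2^j$ subsets, so the total variation distance is at most

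$$2^j(\gamma+b)e^{M+1}+3\cdot2^j(M+1)^j/j!\,.$$

Choose $j$, then $\gamma$, then $\delta$ to make this at most $\beta$. □

We can now prove the theorem.

*Proof of Theorem 2.* Step 5 opens at most $k$ centers. The center of a leader $\ell$ always lies within $r_\ell$ of $\ell$. Through $\pi$, every $q\in Q$ has a center within $2r_q$. So a point $x$ never pays more than $F(x)$.

*The cost of one point.* Consider the branch of Lemma 4 and fix $x$. Apply Lemma 6 with $N$ the set of blocks meeting $N(x)$. For edges avoiding $N$, take $p_G=v_{xG}$ on groups and $p_E=0$ on dummy edges. Groups are unions of blocks, so a group avoids $N$ exactly when it is disjoint from $N(x)$. Define

$$\Phi(\mathcal R)=\min\Big(F(x),\ B(x),\ \min_{\text{groups }G\in\mathcal R}\|x-\mu_G\|^2\Big).$$

Given $\mathcal R$, the center $\mu_G$ of any one group in it fails to open with probability at most $\beta$. If $B(x)$ is finite, the probability that no element of $N(x)$ opens is at most $e^{-\beta M/L}\le\beta$. Since $0\le\Phi\le F(x)$, the expected cost of $x$ is at most

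$$\mathbb E\,\Phi(\mathcal R)+\beta F(x)\le\mathbb E\,\Phi(\mathcal R^*)+2\beta F(x).\tag{9}$$

Write $\Phi(\mathcal R^*)=\min(X,Y)$. Here $X$ is the minimum of $\|x-\mu_G\|^2$ over the groups of $\mathcal R^*$ that avoid $N$, and $Y$ is the minimum of the remaining terms. They depend on different owners, so they are independent.

Put $\kappa=1-1/e$ and $\bar Y=\mathbb EY$. Let $v(t)\le1$ be the sum of $v_{xG}$ over the groups that are not lost and have $\|x-\mu_G\|^2\le t$. Then $\Pr[X>t]\le e^{-v(t)}\le1-\kappa v(t)$. By concavity of the minimum,

$$\mathbb E\min(X,Y)\le\int_0^{\bar Y}\Pr[X>t]\,dt\le\kappa\sum_{G\text{ not lost}}v_{xG}\|x-\mu_G\|^2+\Big(1-\kappa\sum_{G\text{ not lost}}v_{xG}\Big)\bar Y.$$

By (5), the coefficient of $\bar Y$ equals

$$z_x+\kappa\sum_{G\text{ lost}}v_{xG}+\frac1e\sum_Gv_{xG}+\sum_qw_{xq}.$$

For the first two terms we use $\bar Y\le F(x)$, and for the third we use $\bar Y\le B(x)$.

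For the fourth, fix $q\in N(x)$. The dummy edge of its block has weight $l_q=\sum_{G\ni q,\ G\text{ lost}}y_G$. The edges at this block that it does not own contain another vertex of $N$, so they weigh at most $M\delta\le\beta$. Hence

$$\bar Y\le\sum_{G\ni q}y_G\|x-\mu_G\|^2+(l_q+\beta)F(x).$$

*The total cost.* Averaging (6) with the weights $y_G$ gives

$$\sum_xw_{xq}\sum_{G\ni q}y_G\|x-\mu_G\|^2\le\sum_xw_{xq}\|x-q\|^2+s_q+\sum_{G\ni q}y_Gg_q(\mu_G).$$

Now sum (9) over $x$. The expected total cost exceeds the value of the averaged solution by at most

$$3\beta\sum_xF(x)+\sum_{G\text{ lost}}\sum_xv_{xG}F(x)+\sum_ql_q\sum_xw_{xq}F(x).$$

The first term is $O(\epsilon)OPT$ by Lemma 3. By (7) and Lemma 4, the other two add up to at most

$$(L+1)H\sum_{G\text{ lost}}\theta_Gy_G\le6\epsilon\triangle(A).$$

So the expected cost on this branch is at most $(1+1/e+O(\epsilon))OPT$. By Markov's inequality and Lemma 3, one repetition finds such a solution with probability at least $\epsilon^2/8$. After $O(1/\epsilon^2)$ repetitions the probability is at least $0.9$. Allowing for the failure of $A$ leaves $0.8$.

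*Run time.* The pool has $O_\epsilon(k)$ entries. So there are $2^{O_\epsilon(k)}$ choices of $A_0$, $Q$, the leaders and the parents.

If $\nu_q$ is the $h$-th smallest power of $1+\eta$ that is at least $1/\omega(q)$, then $\nu_q\omega(q)\ge(1+\eta)^{h-1}\ge\eta h$. By (4), the labels are therefore described by $O_\epsilon(k)$ positive integers of sum $O_\epsilon(k)$. There are $2^{O_\epsilon(k)}$ such sequences.

In each of the $JT$ rounds, an element lies in at most $LT$ heavy pairs. So step 2 branches on $O_\epsilon(k)$ bits. There are at most $|Q|^L=2^{O_\epsilon(k)}$ groups, and each branch takes time polynomial in $n$, $d$ and the number of groups. This proves the first time bound.

For the second, we use the coreset of [13]. For fixed $\epsilon$, it is a weighted set of $\tilde O(k)$ points, computed in time $\tilde O(ndk)$. With probability $0.9$ it preserves the cost of every set of $k$ centers within a factor $1\pm\epsilon$. We run Algorithm 2 on this set, obtaining $A$ by weighted local search [2]. The coordinates are needed only to compute inner products, so the dependence on $d$ is linear. Dividing $\epsilon$ by an absolute constant completes the proof. □

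## 4 Conclusion

We have given two k-means algorithms whose dependence on $k$ is $2^{O(k)}$ and which need no assumption on cluster sizes. Algorithm 1 approaches the best ratio possible with input points as centers. Algorithm 2 has ratio $1+1/e+\epsilon$. The base of its exponential depends only on $\epsilon$ but is very large, so this algorithm is of theoretical interest. We do not know whether a constant ratio below $1+1/e$ is possible in single-exponential time.

## References

1. Song, M., Rajasekaran, S.: Fast algorithms for constant approximation k-means clustering. Transactions on Machine Learning and Data Mining 3(2), 67–79 (2010)
2. Kanungo, T., Mount, D.M., Netanyahu, N.S., Piatko, C.D., Silverman, R., Wu, A.Y.: A local search approximation algorithm for k-means clustering. In: SoCG (2002)
3. Ahmadian, S., Norouzi-Fard, A., Svensson, O., Ward, J.: Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. In: FOCS (2017)
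4. Anand, A., Charikar, M., Cohen-Addad, V., Gao, R., Grandoni, F., Lee, E., Sharma, A., van Wijland, E.: Spectral dual fitting for k-means. arXiv:2607.14654 (2026)
5. Byrka, J., Guo, Y., Hu, Y.S., Li, S., Shin, Y., Vajanopath, P., Wan, C., Wang, Z.: Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229 (2026)
6. Cohen-Addad, V., Karthik C.S., Lee, E.: Johnson Coverage Hypothesis: inapproximability of k-means and k-median in $L_p$ metrics. In: SODA (2022)
7. Kumar, A., Sabharwal, Y., Sen, S.: A simple linear time $(1+\epsilon)$-approximation algorithm for k-means clustering in any dimensions. In: FOCS (2004)
8. Feldman, D., Monemizadeh, M., Sohler, C.: A PTAS for k-means clustering based on weak coresets. In: SoCG (2007)
9. Bhattacharya, A., Jaiswal, R., Kumar, A.: Faster algorithms for the constrained k-means problem. arXiv:1504.02564 (2015)
10. Cohen-Addad, V., Karthik C.S., Saulpic, D., Schwiegelshohn, C.: Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268 (2026)
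11. Karthik C.S., Minzer, D.: Almost optimal lower bounds under almost ETH for approximating Euclidean k-means. arXiv:2611.14892 (2026)
12. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In: SoCG (1994)
13. Cohen-Addad, V., Saulpic, D., Schwiegelshohn, C.: A new coreset framework for clustering. In: STOC (2021)
14. Aggarwal, A., Deshpande, A., Kannan, R.: Adaptive sampling for k-means clustering. In: APPROX (2009)
15. Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E., Li, J.: Tight FPT approximations for k-median and k-means. In: ICALP (2019)
16. OpenAI: Single-exponential recovery and bounded-price strictness for metric k-median. Preprint, github.com/openai/math (2026)
17. Feldman, D., Langberg, M.: A unified framework for approximating and clustering data. In: STOC (2011)
18. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM Journal on Computing 32, 816–832 (2003)
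19. Lattanzi, S., Sohler, C.: A better k-means++ algorithm via local search. In: ICML (2019)
20. Kahn, J.: A linear programming perspective on the Frankl–Rödl–Pippenger theorem. Random Structures and Algorithms 8, 149–157 (1996)
21. Spencer, J.: Asymptotic packing via a branching process. Random Structures and Algorithms 7, 167–172 (1995)
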